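# Does more ambiguity call for more drug? Dose reversals in robust response-guided dosing

Claude

*Autonomous unpublished manuscript*

## Abstract

In robust response-guided dosing with a scaled interval uncertainty set, optimal doses have been claimed to increase with the ambiguity level. This is true in the last session. For smooth, strictly decreasing dose-response curves satisfying the hypotheses of the claim, we show that it holds in a given earlier session, for all disutilities and nominal distributions, if and only if the curves are parallel. Our main result is that monotonicity nevertheless returns in long treatment courses. Under regularity conditions and a growth condition on the terminal disutility, raising the ambiguity level by $\Delta$ cannot lower the dose, in any disease condition, when at least a constant times $\Delta^{-1}\log(2/\Delta)$ sessions remain. This is optimal up to the logarithm.

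**Keywords:** robust Markov decision processes; monotone comparative statics; medical treatment planning

## 1 Background and motivation

Response-guided dosing (RGD) chooses each dose after observing the patient's current condition. Kotas and Ghate [8] modeled it as a convex stochastic dynamic program (DP). Sinha, Kotas, and Ghate [10] allowed each dose-response probability to deviate from its nominal value by a fraction $\delta$, called the ambiguity level. They showed that a single probability mass function (pmf) is worst in all sessions and states, and that optimal doses increase with disease severity.

Their Theorem 4.2 adds that optimal doses increase with $\delta$ when the drug has a larger marginal effect on poorer outcomes. Its proof holds the next session's cost-to-go function fixed while $\delta$ varies. That is legitimate in the last session, but in earlier sessions the cost-to-go function depends on $\delta$. As we show, the conclusion can then fail. We call a dose reduction caused by greater ambiguity a *reversal*, and ask how far from the end of treatment a reversal can occur.

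The usual tool for such comparisons is lattice programming [11]. The closest general result known to us is that of Light [9, Theorem 4], which gives monotonicity of the optimal action under stochastic shifts of the noise when a convex reward is maximized and state, action, and noise are mutually complementary. RGD lacks this structure. Its one-session cost has decreasing differences in (state, dose) and in (dose, $\delta$), but increasing differences in (state, $\delta$). Jiang and Powell [6] study the effect of risk aversion in a storage problem where actions have a deterministic effect, and Dziewulski and Quah [3] study shifts of sets of priors. Gollier [4] showed in a static portfolio model that greater ambiguity aversion need not produce a more cautious action. Our reversals have a different source, since they are absent from the static problem.

We obtain three results.

* In every regular model (Assumption 2.3), and in every session but the last, some terminal disutility produces a reversal. Among smooth, strictly decreasing dose-response curves satisfying the hypotheses of [10], only parallel curves exclude reversals for all disutilities and nominal pmfs (Section 3).
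* In a regular model whose terminal disutility satisfies a growth condition, a reversal between levels $\delta$ and $\delta+\Delta$, with $s$ sessions left, has size at most $Ce^{-s\Delta/C}$. There is none at all once $s$ exceeds a constant times $\Delta^{-1}\log(2/\Delta)$. Both statements are uniform in the disease condition (Section 4).
* One such model has a reversal of a fixed size, with $\Delta\ge 1/(21s)$, for every $s\ge150$ (Section 5).

We know of no earlier result of the second kind for convex stochastic DPs. Its proof compares two DPs at two different states, borrowing the idea of doubling the variables from the theory of viscosity solutions [2].

## 2 Review of the robust model

Doses lie in $D=[0,\bar d]$, and a session has $n$ possible outcomes. Dose $d$ and outcome $i$ move the disease condition from $x$ to $x+f_i(d)$, where larger values are worse. We let $x$ range over $\mathbb R$; any one treatment course visits only a compact set. A dose incurs disutility $c(d)$, and the final condition incurs $h(x)$. Monotonicity is meant in the weak sense, and $(y)_+=\max\{y,0\}$.

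**Assumption 2.1** (Convexity and ordering). *The functions $c$ and $h$ are nonnegative, continuous, increasing, and convex. The functions $f_i$ are convex and $C^2$. With $b_i\triangleq-f_i'$, we have $f_1\ge\dots\ge f_n$ and $b_1\ge\dots\ge b_n>0$ on $D$.*

These are Assumptions 2.1, 2.2, 3.1, and 4.1 of [10], with smoothness of $f_i$ and positivity of $b_i$ added. They are in force throughout.

Given a nominal pmf $\bar p$ and $\delta\in[0,1]$, let $\mathcal P_\delta$ consist of the pmfs $p$ with $|p_i-\bar p_i|\le\delta\bar p_i$ for all $i$. We index sessions by the number $s$ that remain, including the current one. The robust Bellman's equations are $V_0^\delta=h$ and

$$V_s^\delta(x)=\min_{d\in D}\Big\{c(d)+\max_{p\in\mathcal P_\delta}\sum_ip_iV_{s-1}^\delta(x+f_i(d))\Big\}.\tag{1}$$

Let $d_s^\delta(x)$ be the smallest minimizer. Each $V_s^\delta$ is finite, increasing, and convex.

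We use the following result of [10, Claim 1 and Section 4]. Let $k$ be the least index with $\sum_{i\le k}\bar p_i\ge1/2$. Put $v_i=\bar p_i$ for $i<k$ and $v_i=-\bar p_i$ for $i>k$, and choose $v_k$ so that $\sum_iv_i=0$. Then the maximum in (1) is always attained at

$$p^\delta=\bar p+\delta v.$$

The assertion under study is the following.

**Statement 2.2** (Theorem 4.2 in [10]). *Robust optimal doses are increasing in $\delta$.*

When comparing levels $\delta^-<\delta^+$, we write $\Delta=\delta^+-\delta^-$ and use superscripts $\pm$. Define a coupling with first marginal $p^-$ and second marginal $p^+$ by

$$\pi_{ii}=\min\{p_i^-,p_i^+\},\qquad \pi_{ij}=\Delta\,\frac{(-v_i)_+(v_j)_+}{\sum_l(v_l)_+}\quad(i\ne j),\tag{2}$$

with $0/0=0$. It is supported on pairs with $j\le i$.

**Assumption 2.3** (Regularity). *We have $n\ge2$, all $\bar p_i>0$, and $c\in C^2$. At every $d\in D$,*

$$f_1>\dots>f_n,\qquad b_1>\dots>b_n,\qquad c'>0,\qquad c''+f_i''>0\ \text{ for all } i.\tag{3}$$

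The inverse-power response with linear dose disutility, used in the experiments of [10], is regular. Under Assumption 2.3 we have $v_1>0>v_n$. Hence $p_1^\delta\ge\bar p_1$, and $\pi_{n1}=\nu\Delta$ for a constant $\nu>0$. Moreover,

$$\sum_iv_ib_i=\Delta^{-1}\sum_{i,j}\pi_{ij}(b_j-b_i)\ge\nu(b_1-b_n)>0.\tag{4}$$

For regular models we also define

$$\mu^\delta(d)\triangleq\frac{c'(d)}{\sum_ip_i^\delta b_i(d)},$$

the marginal dose disutility paid per unit of expected improvement.

**Lemma 2.4.** *Let $d$ be optimal in (1), and let $M\in\partial V_s^\delta(x)$. There are $u_i\in\partial V_{s-1}^\delta(x+f_i(d))$ such that $M=\sum_ip_i^\delta u_i$ and*

$$\sum_ip_i^\delta b_i(d)u_i\le c'_+(d)\ \text{ if } d<\bar d,\qquad \sum_ip_i^\delta b_i(d)u_i\ge c'_-(d)\ \text{ if } d>0.\tag{5}$$

*Here $c'_\pm$ are one-sided derivatives. Under Assumption 2.3, $u_1\ge\dots\ge u_n\ge0$, and*

$$M\le\mu^\delta(d)\ \text{ if } d<\bar d,\qquad u_1\ge\mu^\delta(d)\ \text{ if } d>0.\tag{6}$$

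**Proof of Lemma 2.4:** The objective in (1), set to $+\infty$ for doses outside $D$, is jointly convex and has subgradient $(M,0)$ at $(x,d)$. The subdifferential sum and chain rules [5, Chapter D] give the $u_i$ and (5). Under (3), the next states are strictly ordered, so the $u_i$ are ordered. Chebyshev's sum inequality then gives

$$M\sum_ip_i^\delta b_i\le\sum_ip_i^\delta b_iu_i\le u_1\sum_ip_i^\delta b_i,$$

and (6) follows. **End of Proof of Lemma 2.4.**

## 3 Reversals before the last session

We begin with a counterexample to Statement 2.2.

**Example 3.1.** Take two sessions, initial condition $-23$, $D=[0,7]$, $\bar p=(1/5,4/5)$, and

$$f_1(d)=30-5d,\quad f_2(d)=-d,\quad c(d)=9d+7(d-1)_+,\quad h(x)=10(x)_+.$$

The worst-case probability of outcome 1 is $p=0.2$ at $\delta=0$ and $p=0.3$ at $\delta=1/2$. Fix a first dose $d\in[0,1]$.

After outcome 1, the optimal second dose is $7-5d$. Indeed, the objective has slope $6-40p<0$ just below this dose and $16-50p>0$ just above it. The resulting cost is $105-80d+10p(2+20d)$.

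After outcome 2, the slopes on the two sides of dose 1 are $9-50p<0$ and $16-50p>0$. So the second dose is 1, at cost $9+10p(2-d)$.

The total cost therefore has slope $9-90p+210p^2$ in $d\in[0,1]$. This equals $-0.6$ at $p=0.2$ and $0.9$ at $p=0.3$. By convexity, every optimal first dose is at least 1 when $\delta=0$, while the only optimal first dose is 0 when $\delta=1/2$.

In this example, a unit withheld in the first session is replaced by five units after a poor outcome. If the second outcome is also poor, the patient ends up better for the delay. Greater ambiguity puts more weight on that event. The same mechanism can be produced in every regular model.

**Theorem 3.2.** *Suppose Assumption 2.3 holds, with (3) required only at one dose $d_0\in(0,\bar d)$. For every $s\ge2$ and $\delta_0\in[0,1)$, there is a piecewise linear $h$ satisfying Assumption 2.1 such that, for $\delta$ near $\delta_0$, the dose $d_s^\delta(0)$ is uniquely optimal and strictly decreasing in $\delta$.*

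**Proof of Theorem 3.2:** Let $\omega=(\omega_1,\dots,\omega_s)$ be the outcome path, with independent coordinates of pmf $p^\delta$. Write $E_t$ for expectation given $\omega_1,\dots,\omega_{t-1}$. A *plan* specifies each dose $d_t$ as a function of these coordinates. Its final condition is $X_\omega=\sum_tf_{\omega_t}(d_t)$.

Suppose a plan with all doses near $d_0$, together with numbers $M_\omega>0$, satisfies

$$c'(d_t)=E_t[b_{\omega_t}(d_t)M_\omega]\quad\text{for all } t \text{ and all histories}.\tag{7}$$

If $\delta<1$ and $M_\omega\in\partial h(X_\omega)$ for all $\omega$, the plan is uniquely optimal. To see this, replace $h$ on each path by its supporting line of slope $M_\omega$. The result is a separable convex minorant of the cost that is exact at the plan. By (7) and (3), the plan is its unique minimizer.

Below, $f_i$ and $b_i$ without arguments are evaluated at $d_0$. Put $p=p^{\delta_0}$ and

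$$\bar b=\sum_ip_ib_i,\qquad m=c'(d_0)/\bar b,\qquad \gamma_0=c''(d_0)+m\sum_ip_if_i''(d_0)>0.$$

At $\delta=\delta_0$, substitute $M_\omega=m+\sigma e^{KX_\omega}$ in (7), where $K>0$. For $\sigma=0$, the constant plan $d_0$ is a solution, and the Jacobian in the doses is $\gamma_0I$. The implicit function theorem gives a $C^1$ family of solutions for small $|\sigma|$. Denote their final conditions and multipliers by $X^\sigma_\omega$ and $M^\sigma_\omega$.

**Claim 1:** If $K$ is large, the points $X_\omega^\sigma$ are pairwise distinct for all small $\sigma>0$.

**Proof of Claim 1:** Let $y_i=e^{Kf_i}/\sum_lp_le^{Kf_l}$. Differentiating (7) at $\sigma=0$ gives $\partial_\sigma d_t=A\prod_{l<t}y_{\omega_l}$, with $A>0$ independent of $t$ and $\omega$. Thus $\partial_\sigma X^\sigma_\omega=-AF_\omega$ at $\sigma=0$, where

$$F_\omega=\sum_tb_{\omega_t}\prod_{l<t}y_{\omega_l}.$$

Suppose $\omega$ and $\omega'$ first differ at $t$, with $\omega_t=i<j=\omega'_t$. All $y_l$ are at most $1/p_1$, and $y_j\to0$ as $K\to\infty$ because $j>1$. Hence

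$$\frac{F_\omega-F_{\omega'}}{\prod_{l<t}y_{\omega_l}}\ge b_i-b_j-O(y_j)>0$$

for large $K$. The finitely many functions $\sigma\mapsto X_\omega^\sigma$ therefore have distinct derivatives at zero. **End of Proof of Claim 1.**

We now vary $\delta$ while holding the final condition fixed on paths that end with the best outcome. Consider (7) together with

$$X_\omega=X_\omega^\sigma\ \text{ if }\omega_s=n,\qquad M_\omega=M_\omega^\sigma\ \text{ if }\omega_s\ne n.\tag{8}$$

The unknowns are the doses and the $M_\omega$ with $\omega_s=n$.

**Claim 2:** Near $(\delta,\sigma)=(\delta_0,0)$, the system (7)–(8) has a locally unique $C^1$ solution, and $\partial_\delta d_1<0$.

**Proof of Claim 2:** Let $\beta=m\sum_iv_ib_i$, which is positive by (4). At $(\delta_0,0)$, the equations for $\eta_t=\partial_\delta d_t$ and $\zeta_\omega=\partial_\delta M_\omega$ are

$$\gamma_0\eta_t=\beta+E_t[b_{\omega_t}\zeta_\omega],\qquad \sum_tb_{\omega_t}\eta_t=0\ \text{ if }\omega_s=n,\qquad\zeta_\omega=0\ \text{ otherwise}.\tag{9}$$

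In the homogeneous system, multiplying the first equation by $\eta_t$, summing, and taking expectations gives $\gamma_0E\sum_t\eta_t^2=0$. The equations for $t=s$ then give $\zeta=0$. So the Jacobian is nonsingular, and the implicit function theorem applies.

Equations (9) are the Lagrange conditions for minimizing $E\sum_t(\gamma_0\eta_t^2/2-\beta\eta_t)$ subject to $\eta_s=-Y_s/b_n$, where $Y_t=\sum_{l<t}b_{\omega_l}\eta_l$. Since $E\sum_{t<s}\eta_t=EY_s/\bar b$, the objective equals

$$E\Big[\frac{\gamma_0}2\sum_{t<s}\eta_t^2+\frac P2Y_s^2+rY_s\Big],\qquad P=\frac{\gamma_0}{b_n^2},\quad r=\beta\Big(\frac1{b_n}-\frac1{\bar b}\Big)>0.$$

We solve this by backward induction. Suppose the next cost-to-go is $PY^2/2+rY$ plus a constant, and put $G=\gamma_0+P\sum_ip_ib_i^2$. The optimal control is $\eta_t=-\bar b(PY_t+r)/G$. Both $P$ and $r$ are then multiplied by $1-P\bar b^2/G>0$, so they stay positive. As $Y_1=0$, we obtain $\eta_1<0$. The sign persists nearby by continuity. **End of Proof of Claim 2.**

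Fix a small $\sigma>0$. The numbers $M^\sigma_\omega$ are positive and strictly increasing in the distinct points $X^\sigma_\omega$. We can therefore choose a nonnegative, increasing, convex, piecewise linear $h$ with two properties:

* if $\omega_s\ne n$, then $h$ has slope $M_\omega^\sigma$ near $X_\omega^\sigma$;
* if $\omega_s=n$, then $M_\omega^\sigma$ is interior to $\partial h(X_\omega^\sigma)$.

At $\delta_0$, local uniqueness shows that the solution in Claim 2 has $X=X^\sigma$ and $M=M^\sigma$. It thus satisfies $M_\omega\in\partial h(X_\omega)$ for $\delta$ near $\delta_0$, and is the unique optimal plan. **End of Proof of Theorem 3.2.**

**Theorem 3.3.** *Fix $s\ge2$ and curves $f_i$ as in Assumption 2.1. The dose $d_s^\delta(x)$ is increasing in $\delta$ for all $x$, all nominal pmfs, and all $c,h$ as in Assumption 2.1, if and only if every difference $f_i-f_j$ is constant on $D$.*

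The sufficiency half is of a type familiar from inventory theory [7].

**Proof of Theorem 3.3:** Suppose the curves are not parallel. Then $b_i(d_0)>b_j(d_0)$ for some $i<j$ and some interior $d_0$, and

$$f_i(d_0)-f_j(d_0)\ge\int_{d_0}^{\bar d}(b_i-b_j)>0.$$

Put the nominal pmf on $\{i,j\}$, discard the other outcomes, take $c(d)=d+d^2$, and apply Theorem 3.2.

Conversely, suppose all $b_i$ equal $b$. We show by induction on $s$ that $M^-\le M^+$ whenever $x^-<x^+$ and $M^\pm\in\partial V_s^\pm(x^\pm)$. This holds for $s=0$. For $s\ge1$, take $d^\pm$ and $u_i^\pm$ from Lemma 2.4.

If $x^-+f_1(d^-)<x^++f_1(d^+)$, the inductive hypothesis gives $u_i^-\le u_j^+$ for $j\le i$. Averaging over (2) gives $M^-\le M^+$. Otherwise $d^-<d^+$, and (5) gives

$$b(d^-)M^-\le c'_+(d^-)\le c'_-(d^+)\le b(d^+)M^+\le b(d^-)M^+.$$

This completes the induction.

It follows that $V_{s-1}^+(y+e)-V_{s-1}^-(y)$ is increasing in $y$ for each $e\ge0$. Hence $V_{s-1}^+(x+f_j(d))-V_{s-1}^-(x+f_i(d))$ is decreasing in $d$ for $j\le i$. Averaging over (2), the objective of (1) at $\delta^+$ minus that at $\delta^-$ is decreasing in $d$. This orders the smallest minimizers. **End of Proof of Theorem 3.3.**

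## 4 Monotonicity in long treatment courses

Theorem 3.2 fixes the session and then chooses two nearby ambiguity levels. If the levels are fixed first, reversals are confined to the end of treatment.

**Assumption 4.1** (Growth of terminal disutility). *For some $L_0$, the right derivative of $h$ satisfies $h'_+(x+1)\le L_0(1+h'_+(x))$ for all $x$.*

This covers all Lipschitz disutilities, such as ramps, as well as $(x)_+^2$ and exponentials.

**Theorem 4.2.** *Suppose Assumptions 2.1, 2.3, and 4.1 hold. There is a constant $C$, depending only on the $f_i$, $c$, $\bar p$, and $L_0$, such that for all $0\le\delta^-<\delta^+\le1$, all $s\ge1$, and all $x\in\mathbb R$,*

$$d_s^{\delta^-}(x)-d_s^{\delta^+}(x)\le\Big(Ce^{-s\Delta/C}-\frac\Delta C\Big)_+ .\tag{10}$$

*In particular, $d_s^{\delta^+}(x)\ge d_s^{\delta^-}(x)$ for every $x$ whenever $s\ge C\Delta^{-1}\log(C^2/\Delta)$.*

The two marginal costs-to-go need not be ordered, and the proof does not try to order them. The drug has a larger expected marginal effect under $p^+$, so a smaller marginal cost justifies the same dose. We compare the marginal costs after a conversion that accounts for this, and show that the error decays geometrically in $s$.

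**Proof of Theorem 4.2:** Constants below depend only on the data listed in the theorem. It suffices to treat $\Delta\le\Delta_0$ for a small constant $\Delta_0$. For a general interval, divide it into $\lceil1/\Delta_0\rceil$ equal parts, add the bounds, and enlarge $C$.

*Constants.* Let

$$R=\max f_1-\min f_n,\quad g=\min(f_1-f_n)>0,\quad \hat b=\max b_1,\quad\bar\mu=\frac{\max c'}{\min b_n}.$$

Then $\mu^\delta\le\bar\mu$. By (3) and compactness, $(\mu^\delta)'\ge\gamma$ on $D$ for a constant $\gamma>0$. Choose $a>0$, and then $\alpha$ and $L$, so that

$$(1-\bar p_1)e^{a(R+1)}\le1,\quad\alpha\ge\max\{a,\log(1+L_0)\},\quad L\ge\max\{(1+L_0)^2,\ \bar\mu e^{a(R+1)}\}.$$

Define

$$\psi(z)=L\exp(\max\{az,\alpha z\}),\qquad\lambda=\tfrac12\nu(1-e^{-ag}).$$

The slope of $\log\psi$ is $a$ for $z<0$ and $\alpha$ for $z>0$.

*Conversion of marginal costs.* Define $\varphi_0$ on the interval $\mu^-(D)$ by

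$$\varphi_0(\mu^-(d))=\frac{\mu^-(d)-\mu^+(d)}\Delta=\frac{c'(d)\sum_iv_ib_i(d)}{\big(\sum_ip_i^-b_i(d)\big)\big(\sum_ip_i^+b_i(d)\big)},$$

and extend it continuously to $\mathbb R$ by constants. By (4), $K_0\le\varphi_0\le K_1$ for positive constants $K_0,K_1$. Since $(\mu^-)'\ge\gamma$, the function $\varphi_0$ is Lipschitz, uniformly in $\delta^\pm$. Fix a constant $\epsilon\in(0,1]$ with

$$3\epsilon\le K_0,\qquad\alpha\epsilon(1+3\hat b/\gamma)\le\lambda.\tag{11}$$

Mollifying $\varphi_0-2\epsilon$ gives a function $\varphi$ with $\varphi_0-3\epsilon\le\varphi\le\varphi_0-\epsilon$, whose first two derivatives are bounded by a constant $K_2$. Put

$$\Gamma_1(m)=m-K_1\Delta,\qquad\Gamma_2(m)=m-\Delta\varphi(m).$$

Then $\Gamma_1(m)\le\Gamma_2(m)\le m$. For small $\Delta_0$, both maps have derivative at least $1/2$. By construction,

$$\mu^+(d)+\epsilon\Delta\le\Gamma_2(\mu^-(d))\le\mu^+(d)+3\epsilon\Delta\qquad(d\in D).\tag{12}$$

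**Claim 3:** Let $\ell\in\{1,2\}$, $s\ge0$, $x^\pm\in\mathbb R$, and $M^\pm\in\partial V_s^\pm(x^\pm)$. Put $z=x^--x^+-\epsilon\Delta s$ and $B=\psi(z)(1+M^+)$. Then

$$\Gamma_\ell(M^-)-M^+\le\ell B.\tag{13}$$

**Proof of Claim 3:** We use induction on $s$, treating $\ell=1$ before $\ell=2$.

Let $s=0$. If $x^-<x^+$, the left side of (13) is nonpositive. Otherwise, iterate Assumption 4.1 from the point $x^+-1$ a total of $\lceil z+1\rceil$ times. This gives $M^-\le(1+L_0)^{z+2}(1+M^+)\le B$.

Now let $s\ge1$, and take optimal doses $d^\pm$ and subgradients $u_i^\pm$ from Lemma 2.4. For all $i,j$, the inductive hypothesis says

$$W_{ij}\triangleq\Gamma_\ell(u_i^-)-u_j^+\le\ell\,\psi(z_{ij})(1+u_j^+),\tag{14}$$

where

$$z_{ij}=z+\epsilon\Delta+f_i(d^-)-f_j(d^+)\le z+R+1.$$

Taking $i=1$ and averaging over $j$ with weights $p_j^+$ yields

$$\Gamma_\ell(u_1^-)-M^+\le\ell e^{\alpha(R+1)}B.\tag{15}$$

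*Case 1: $d^+>d^-+3\epsilon\Delta/\gamma$.* Here $d^-<\bar d$ and $d^+>0$. By (6), $M^-\le\mu^-(d^-)\le\bar\mu$. If $z\ge-R-1$, then $\psi(z)\ge\bar\mu$ and (13) follows.

If $z<-R-1$, then $\psi(z_{1j})\le e^{a(R+1)}\psi(z)$ for all $j$. Also, by (6) and (12),

$$\Gamma_\ell(M^-)\le\mu^+(d^-)+3\epsilon\Delta\le\mu^+(d^+)\le u_1^+.$$

So the term $j=1$ can be dropped from $\Gamma_\ell(M^-)-M^+=\sum_jp_j^+(\Gamma_\ell(M^-)-u_j^+)$. Using $M^-\le u_1^-$, then (14), and then $u_1^+\ge M^+$, we get

$$\Gamma_\ell(M^-)-M^+\le\ell e^{a(R+1)}\psi(z)\sum_{j\ge2}p_j^+(1+u_j^+)\le\ell e^{a(R+1)}(1-p_1^+)B\le\ell B.$$

*Case 2: $d^+\le d^-+3\epsilon\Delta/\gamma$.* By (11),

$$z_{ij}\le z+\lambda\Delta/\alpha-\big(f_j(d^-)-f_i(d^-)\big).$$

Put $\Psi=\ell e^{\lambda\Delta}\psi(z)$ and $S=u_1^--u_n^-\ge0$. Then $W_{ij}\le\Psi(1+u_j^+)$ whenever $j\le i$. For the pair $(n,1)$ we have two better bounds:

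$$W_{n1}\le e^{-ag}\Psi(1+u_1^+),\qquad W_{n1}\le W_{11}-\tfrac12S\le\Psi(1+u_1^+)-\tfrac12S.$$

Use their average for this pair, and sum against the coupling (2). Since $\pi_{n1}=\nu\Delta$ and $u_1^+\ge M^+$,

$$\sum_ip_i^-\Gamma_\ell(u_i^-)-M^+\le(1-\lambda\Delta)\Psi(1+M^+)-\tfrac14\nu\Delta S\le\ell B-\tfrac14\nu\Delta S.\tag{16}$$

As $\Gamma_1$ is affine, this proves (13) for $\ell=1$.

Let $\ell=2$. If $B\ge K_1\Delta$, then (13) follows from the case $\ell=1$, because $\Gamma_2\le\Gamma_1+K_1\Delta$. It is also immediate if $\Gamma_2(M^-)\le M^+$. In the remaining case, (15) gives

$$\tfrac12(u_1^--M^-)\le\Gamma_2(u_1^-)-\Gamma_2(M^-)\le2e^{\alpha(R+1)}K_1\Delta.$$

The variance of $u^-$ under $p^-$ is at most $(u_1^--M^-)(M^--u_n^-)$. This is the Bhatia–Davis inequality [1], obtained by averaging $(u_1^--u_i^-)(u_i^--u_n^-)\ge0$. Since $|\Gamma_2''|\le K_2\Delta$, Taylor's theorem now gives

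$$\Gamma_2(M^-)-\sum_ip_i^-\Gamma_2(u_i^-)\le2K_1K_2e^{\alpha(R+1)}\Delta^2S.$$

For small $\Delta_0$, the right side is at most $\nu\Delta S/4$. Adding (16) proves (13). **End of Proof of Claim 3.**

Finally, take $x^-=x^+=x$, and suppose the optimal doses satisfy $d^+<d^-$. By (6), $u_1^-\ge\mu^-(d^-)$ and $M^+\le\mu^+(d^+)\le\bar\mu$. Combining (12) and (15), with $z=-\epsilon\Delta s$, gives

$$\begin{aligned}\gamma(d^--d^+)+\epsilon\Delta&\le\mu^+(d^-)+\epsilon\Delta-\mu^+(d^+)\\&\le\Gamma_2(u_1^-)-M^+\\&\le2Le^{\alpha(R+1)}(1+\bar\mu)\,e^{-a\epsilon\Delta s}.\end{aligned}$$

This implies (10). **End of Proof of Theorem 4.2.**

## 5 Sharpness of the horizon bound

By (10), a reversal of a given size requires $s=O(1/\Delta)$. This order is attained in a single model.

**Theorem 5.1.** *There is a model with three outcomes and $D=[0,1]$, satisfying Assumptions 2.1, 2.3, and 4.1, with the following property. For every $s\ge150$, there are a condition $x$ and levels $\delta^\pm$ such that*

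$$\delta^+-\delta^-\ge\frac1{21s},\qquad d_s^{\delta^-}(x)>0.01,\qquad d_s^{\delta^+}(x)=0.$$

**Proof of Theorem 5.1:** Let $q$ be a large integer, independent of $s$, and put $\rho=2^{-q}$. All $o(\cdot)$ and $O(\cdot)$ terms refer to $q\to\infty$ and are uniform in $s$ and $\delta$. Take $\bar p=(\rho,\rho,1-2\rho)$ and

$$f_1(d)=2-d,\quad f_2(d)=\frac{1-d}{20},\quad f_3(d)=-3q+\frac{1-d}{40},\quad h(x)=\int_{-\infty}^x2^{\lfloor y\rfloor}\,dy.$$

Choose $c\in C^2$ with $c(0)=0$, $c''>0$, and

$$2.85\rho\le c'\le2.9\rho\ \text{ on }[0,0.01],\qquad2.06\le c'\le2.09\ \text{ on }[0.1,1].$$

All three assumptions hold. The worst-case pmf is $(\rho_\delta,\rho_\delta,1-2\rho_\delta)$, where $\rho_\delta=(1+\delta)\rho$. Put

$$\Lambda=\sum_ip_i^\delta2^{f_i(1)}=3\rho_\delta+(1-2\rho_\delta)\rho^3,\qquad U(w)=w+20\sqrt w.$$

**Claim 4:** For all $r\ge0$, $x\in\mathbb R$, and $M\in\partial V_r^\delta(x)$,

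$$\Lambda^r2^{\lceil x\rceil-1}\le M\le U(\Lambda^r2^{\lfloor x\rfloor}).$$

**Proof of Claim 4:** The case $r=0$ is clear. For the inductive step, use Lemma 2.4 with an optimal dose $d$. The lower bound propagates because $f_i(d)\ge f_i(1)$ and each $f_i(1)$ is an integer.

For the upper bound, put $w=\Lambda^r2^{\lfloor x\rfloor}$ and $y_i=2^{f_i(1)}/\Lambda$, so that $\sum_ip_i^\delta y_i=1$. If $d=1$, concavity gives $M\le\sum_ip_i^\delta U(wy_i)\le U(w)$.

If $d<1$, then (6) gives $M\le2.09\cdot40<100$, so we may assume $w<100$. We have $f_i(d)\le f_i(1)+1$, and $\sum_ip_i^\delta\sqrt{2y_i}=O(\sqrt\rho)\le1/2$. Therefore

$$M\le\sum_ip_i^\delta U(2wy_i)\le2w+10\sqrt w\le U(w).$$

**End of Proof of Claim 4.**

On $[0,0.01]$, the logarithmic derivative of $\delta\mapsto\rho_\delta\Lambda^{s-2}$ lies in $[s/2,s]$. Hence there are an integer $N$ and levels $\delta^-<\delta^+\le2\log(2.1)/s<0.01$ at which

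$$A\triangleq2^N\rho_\delta\Lambda^{s-2}$$

equals $1$ and $1.05$, respectively. They satisfy $\Delta\ge\log(1.05)/s>1/(21s)$.

From now on, measure conditions relative to $N$. By Claim 4, subgradients $u$ of $V_{s-2}^\delta$ at a condition $y\le2$ satisfy

$$A\,2^{\lceil y\rceil-1}\le\rho_\delta u\le A\,2^{\lfloor y\rfloor}+o(1).\tag{17}$$

They are $O(\rho)$ when $y\le1-3q$. Likewise, subgradients of $V_{s-1}^\delta$ are $O(\rho^{3/2})$ when $y\le-3q$. These two bounds make outcome 3 negligible below. We call the sum in (5) the *marginal benefit*.

*The session with $s-1$ sessions left.* At level $\delta^-$, take a condition in $[-0.03,-0.02]$. By (17), the marginal benefit is at most $2+1/20+o(1)<2.06$. So the optimal dose is below $0.1$. Outcomes 1 and 2 then lead to conditions above 1 and above 0, respectively. Hence

$$\text{all subgradients of }V_{s-1}^-\text{ on }[-0.03,-0.02]\text{ are at least }3.\tag{18}$$

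At level $\delta^+$, take the condition $-0.02$. A dose of at most $0.9$ leaves outcome 1 above 1, giving a marginal benefit of at least $2.1>\max c'$. So the optimal dose exceeds $0.9$, and outcome 2 leads to a negative condition. By (17), each subgradient is at most $1.05(2+1/2)+o(1)$. By convexity,

$$\text{all subgradients of }V_{s-1}^+\text{ on }(-\infty,-0.02]\text{ are at most }2.63.\tag{19}$$

*The session with $s$ sessions left.* Take the condition $-2.02$. At level $\delta^-$, (18) shows that any dose $d\le0.01$ has marginal benefit at least $3\rho>c'(d)$. So the optimal dose exceeds $0.01$.

At level $\delta^+$, (19) bounds the marginal benefit of every dose by

$$1.01\rho\,(1+1/20)(2.63)+o(\rho)<2.85\rho\le\min c'.$$

So the optimal dose is 0. **End of Proof of Theorem 5.1.**

Theorems 4.2 and 5.1 determine the worst-case horizon for reversals of a small fixed size as $\Theta(1/\Delta)$. For excluding reversals of every size, they leave a factor $\log(2/\Delta)$, and we do not know whether it is needed.

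Theorem 4.2 applies to the inverse-power model with exponential terminal disutility in [10]. We have not optimized its constant, and it does not by itself certify the monotonicity observed there over ten sessions. Assumption 2.3 also excludes dose disutilities with $c'(0)=0$, and models in which both the response and the dose disutility are linear. Whether reversals can persist at all horizons for a fixed $\Delta$ in those models remains open.
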